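# The Cost of Tuning Photon Weights: A Universal Trials Factor for the H-Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted $H$-test has a known asymptotic null distribution when the photon weights are chosen without reference to the phases. If the weights or cuts are instead tuned to maximize $H$, that calibration fails. We calibrate the tuned statistic in the same many-photon Gaussian limit. The family of non-negative weights may be smooth or rough, and finite- or infinite-dimensional; we require only that it be compact and that its limiting Gaussian field be continuous. For the usual penalty and an unlimited number of harmonics, we prove that as $h\to\infty$ the trials factor at $H=h$ is asymptotic to that of a single Gaussian statistic, scanned over the same family, at $(1.034\ldots)\sqrt h$ standard deviations. We also give an upper bound on the false-alarm probability that holds for every $h\ge1$ and any number of harmonics. With unlimited harmonics, this bound is asymptotically exact.

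## 1. Introduction

Searches for faint $\gamma$-ray pulsars commonly use the $H$-test of de Jager et al. (1989). Building on Bickel et al. (2008), Kerr (2011, hereafter K11) weighted each photon by its probability of coming from the pulsar and derived the asymptotic null distribution of the resulting statistic. K11 also warned against choosing the data selection by maximizing the statistic, and presented weighting as a way to avoid that choice.

The choice returns when the spectrum is too poorly known to fix the weights. Bruel (2019) therefore scans over weights and charges one trial per evaluation, as K11 does for a grid of cuts, while noting the difficulty of accounting for the correlations between trials. We ask what the correct trials factor is when $H$ is maximized over an *arbitrary* family of weights.

Trials factors are well understood for Gaussian and $\chi^2$ fields that are smooth (Davies 1987; Adler & Taylor 2007; Gross & Vitells 2010) or have a prescribed local covariance (Pickands 1969; Piterbarg 1996). Zhang et al. (2010) give approximations for interval scans with many degrees of freedom. Each of these calculations uses the particular geometry of the scan. The $H$-test adds a further difficulty: it selects its own degrees of freedom, and in a false alarm their number grows in proportion to $H$.

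We show that no separate geometric calculation is needed. The trials factor of $H$ is asymptotically that of one Gaussian statistic scanned over the same weights, at a level that does not depend on the family.

Section 2 defines the tuned test, Section 3 states the two theorems, and Section 4 applies them to spectral parameters, cuts, and free-form weights. The proofs are in the Appendix.

## 2. Statistical Tests with Tuned Weights

### 2.1. The Gaussian Limit

For phases $\phi_i$ and weights $w_i\ge0$, the weighted statistic of K11 is

$$Z_m^2=\frac{2}{\sum_iw_i^2}\sum_{k=1}^m\Big|\sum_iw_ie^{2\pi\mathrm ik\phi_i}\Big|^2. \tag{1}$$

A weighting is a function $w$ of photon energy and position. Let $\nu$ be the distribution of these quantities, and represent $w$ by the unit vector $x=w/\|w\|$ in $L^2(\nu)$. A family of weightings is then a set $T$ of unit vectors with $\langle x,x'\rangle\ge0$. In practice, $\langle x,x'\rangle$ is estimated by $\sum w_iw_i'/(\sum w_i^2\sum w_i'^2)^{1/2}$.

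Under the null hypothesis the phases are uniform, and independent of one another and of the energies and positions. As the number of photons grows, the normalized sine and cosine sums in Eq. 1 converge in finite-dimensional distribution to independent copies $\xi_1,\xi_2,\ldots$ of a centered Gaussian field $\xi$ with covariance $\langle x,x'\rangle$. Like K11, we work in this limit. For a penalty $c>2$ and a maximum harmonic $M\le\infty$, put

$$Z_m^2(x)=\sum_{j=1}^{2m}\xi_j(x)^2,\qquad H(x)=\sup_{m\le M}\,[Z_m^2(x)-c(m-1)],\qquad H_T=\sup_{x\in T}H(x). \tag{2}$$

We call $T$ **admissible** if it is compact and $\xi$ has continuous sample paths on it. Every finite family is admissible. So is any compact family whose covering numbers satisfy $\ln N(\epsilon)=O(\epsilon^{-a})$ for some $a<2$ (Dudley 1967).

### 2.2. The H-Test with Fixed Weights

Let $\gamma\in(0,1/2)$ solve $e^{-c\gamma}=1-2\gamma$, and define

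$$\mu=\frac c2(1-2\gamma),\qquad\kappa=\frac{\mu}{c(1-\mu)},\qquad\beta=\frac{4\gamma^2}{1-\mu}. \tag{3}$$

The convex function $e^{-ct}-1+2t$ has positive slope at its positive root, so $\mu<1$. For the standard choice $c=4$, we have $\gamma\simeq0.3984$, $\mu\simeq0.4064$, $\kappa\simeq0.1711$, and $\beta\simeq1.0695$.

Write $H$ for the statistic with a single weighting and $\hat m$ for the harmonic number it selects. Put $z_m=h+c(m-1)$. The joint density of $(H,\hat m)$ is

$$\pi_m(h)=q_{M-m}\,\frac h{z_m}\,\chi^2_{2m}(z_m). \tag{4}$$

Here $\chi^2_{2m}(\cdot)$ is the $\chi^2$ density and $q_j=P(Z_i^2<ci\text{ for }1\le i\le j)$, with $q_0=1$ and $q_\infty=2\gamma$. For $M=\infty$,

$$P(H>h)=e^{-\gamma h},\qquad E(\hat m-1\mid H=h)=\kappa h. \tag{5}$$

These refinements of the K11 formula follow from classical results (Appendix A).

## 3. Calculating the Trials Factor

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We measure the size of $T$ by

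$$\tau(u)=\frac{P(\max_T\xi>u)}{\bar\Phi(u)},\qquad W(u)=E\exp\Big(u\max_T\xi-\frac{u^2}2\Big). \tag{6}$$

The first is the ordinary Gaussian trials factor at $u$ standard deviations. It applies, for example, to an unpulsed search for a weighted excess over a known background. The second is the Wills functional (Vitale 1996). Neither involves harmonics.

For finite $T$, shifting the Gaussian mean gives

$$W(u)=\sum_{x\in T}P\{\xi(\cdot)+u\langle x,\cdot\rangle\text{ is largest at }x\}.$$

Thus $W$ counts the weightings that can be told apart at signal strength $u$, and it can be simulated without sampling the null tail.

Define, from the fixed-weight test and from $W$ respectively,

$$U=\frac{Z^2_{\hat m}-2\hat m+1}{Z_{\hat m}},\qquad W^*(u)=\inf_{a\ge0}\frac{W(u+a)}{\Phi(a/\sqrt2)}\le2W(u). \tag{7}$$

**Theorem 1.** *For every admissible $T$, every $c>2$, every $M\le\infty$, and every $h\ge1$,*

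$$P(H_T>h)\le E\,[\,W^*(U);\,H>h\,]. \tag{8}$$

The right side is a sum of one-dimensional integrals against Eq. 4. The bound also covers any adaptive search confined to $T$, regardless of how many evaluations it makes.

Our main result identifies the trials factor itself.

**Theorem 2.** *Fix an admissible $T$ and $c>2$, and let $M=\infty$. As $h\to\infty$,*

$$\frac{P(H_T>h)}{e^{-\gamma h}}\ \sim\ W\big(\sqrt{\beta h}\big)\ \sim\ \tau\big(\sqrt{\beta h}\big), \tag{9}$$

*and the ratio of the two sides of Eq. 8 tends to 1. Eq. 9 also holds for a finite maximum harmonic $M=M(h)$ with $\liminf M/h>\kappa$.*

Here $\sim$ means that the ratio tends to 1. For $c=4$, the effective level $\sqrt{\beta h}\simeq1.034\sqrt h$ exceeds the nominal significance of $H=h$, which is asymptotically $\sqrt{2\gamma h}\simeq0.893\sqrt h$.

## 4. Performance in Pulsation Searches

Numerical coefficients in this section are for $c=4$. Asymptotic statements assume $M=\infty$.

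### 4.1. Type I Error: Spectral Parameters

Suppose that $r$ spectral parameters range over a compact box, which the normalized weights embed smoothly in $L^2(\nu)$. If the image has $r$-dimensional volume $V$, then $\tau(u)\sim V(u/\sqrt{2\pi})^r$ (Piterbarg 1996; Adler & Taylor 2007). Hence

$$P(H_T>h)\sim V\Big(\frac{\beta h}{2\pi}\Big)^{r/2}e^{-\gamma h},\qquad\frac\beta{2\pi}\simeq0.170. \tag{10}$$

For one parameter, as in the simple weight scan of Bruel (2019), there is a closed-form bound of the type introduced by Davies.

**Proposition 3.** *If $T$ is a curve of finite length $L$, then for all $c>2$, $M\le\infty$, and $h>0$,*

$$P(H_T>h)\le\Big(1+L\sqrt{\beta h/2\pi}\Big)e^{-\gamma h}. \tag{11}$$

For example, a complete scan of a curve with $L=2$ raises the two-tailed $4\sigma$ threshold from $24.3$ to at most $28.6$.

### 4.2. Type I Error: Cuts

Suppose a nested cut is varied continuously, and the expected number of accepted photons changes by a factor $e^\ell$. As a function of the logarithm $t$ of that number, $\xi$ has covariance $e^{-|t-t'|/2}$. Then $\tau(u)\sim\ell u^2/2$ (Pickands 1969). For cuts on two independent quantities the two factors multiply (Piterbarg 1996). The trials factors of $H$ are therefore asymptotic to

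$$\tfrac12\beta\,\ell h\simeq0.535\,\ell h\qquad\text{and}\qquad\tfrac14\beta^2\ell_1\ell_2h^2\simeq0.286\,\ell_1\ell_2h^2. \tag{12}$$

A cut thus costs a factor of order $h$, while a smooth parameter costs a factor of order $\sqrt h$. Evaluating the Gaussian trials factor at the nominal significance would understate the false-alarm rate by a limiting factor of 1.34 per cut and 1.16 per smooth parameter.

### 4.3. Type II Error and Free-Form Weights

For every $x\in T$ we have $H_T\ge H(x)$, whether or not a pulsar is present. Sensitivity can therefore be lost only through the higher threshold.

Let $h_0$ and $h_T$ be the fixed-weight and tuned thresholds at false-alarm probability $\alpha$. Lemma 4 below shows that $\ln W(u)=o(u)$ and $W(u+O(1))\sim W(u)$. Inverting Eq. 9 gives, for any fixed admissible $T$ as $\alpha\to0$,

$$h_T=h_0+\gamma^{-1}\ln W\big(\sqrt{\beta h_0}\big)+o(1),\qquad\sqrt{h_T}-\sqrt{h_0}\to0. \tag{13}$$

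This includes families with infinitely many parameters. One may, for instance, multiply a reference weight by any monotone function of energy lying between two fixed positive constants. That family has $\ln N(\epsilon)=O(1/\epsilon)$ and is admissible.

## 5. Discussion

Several ingredients have precedents. The level $(z-p+1)/\sqrt z$ for a $\chi^2_p$ statistic, which becomes our $U$, appears in the scan approximations of Zhang et al. (2010). For smooth families, Eq. 10 is what the Euler characteristic heuristic predicts from the Gaussian kinematic formula of Taylor (2006). Our upper bound starts from the Chevet–Gordon comparison (Gordon 1985; see Eq. 1.8 of Amelunxen & Lotz 2014). It also adapts the known monotone factor in the density of a Gaussian maximum (see Chernozhukov et al. 2015).

The main new step is a converse to that comparison in the tail relevant to $H$, with relative error tending to zero. It removes the need for any description of the local geometry of $T$.

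The results have three limitations. First, the many-photon limit is taken before $h\to\infty$, so small samples still require simulations such as those of Bruel (2019). Second, Theorem 2 gives no rate of convergence; at a specified threshold, the guarantees are Eqs. 8 and 11. Third, Eq. 9 needs enough harmonics to contain a typical false alarm. With $M=20$ and $c=4$, it is relevant only for $h$ well below $20/\kappa\simeq117$.

## 6. Conclusion

In the Gaussian limit, an $H$-test maximized over any admissible family of weights can be calibrated from a single Gaussian field. Eq. 8 gives a conservative false-alarm probability for every $h\ge1$. With unlimited harmonics, the true trials factor is asymptotic to the Gaussian one at $\sqrt{\beta h}$ standard deviations.

## Appendix

We use four standard facts. All Gaussian fields in them are separable and almost surely bounded.

- **(G1)** If $S$ is the supremum of a Gaussian field with variances at most $\sigma^2$, then $Ee^{t(S-ES)}\le e^{\sigma^2t^2/2}$ for all real $t$.
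- **(G2)** If $S$ is the supremum of a Gaussian field with unit variances and arbitrary means, put $y(r)=\Phi^{-1}(P(S\le r))$. Where $y$ is finite, it is concave (Ehrhard 1983) and $y(r)-r$ is non-decreasing (Borell 1975).
- **(G3)** A centered Gaussian field satisfies $E\sup_i\exp(V_i-\frac12\operatorname{Var}V_i)\le\exp(E\sup_iV_i)$ (Vitale 1996).
- **(G4)** The function $J=-\ln\bar\Phi$ satisfies $J'>0$ and $0<J''<1$.

### A. The Joint Distribution of $H$ and $\hat m$

The powers in the individual harmonics are independent $\chi^2_2$ variables. Apart from a null event, $\hat m=m$ exactly when both of the following hold:

1. For $1\le j<m$, the last $j$ of the first $m$ powers sum to more than $cj$.
2. For $1\le j\le M-m$, the next $j$ powers sum to less than $cj$.

The second event is independent of the first $m$ powers and has probability $q_{M-m}$. Given $Z_m^2=z_m$, the sums in the first event, divided by $z_m$, are the order statistics of $m-1$ uniform variables. By Daniels (1945), for $0\le a\le1$, the $j$th smallest of $n$ uniform variables exceeds $aj/n$ for every $j$ with probability $1-a$. Taking $a=c(m-1)/z_m$ gives the factor $h/z_m$ and proves Eq. 4.

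Now let $M=\infty$; since $c>2$, $\hat m$ is finite. With $n=m-1$ and $\vartheta=\mu h/c$, the equation for $\gamma$ gives

$$\frac h{z_m}\chi^2_{2m}(z_m)=\frac12e^{-\gamma h}\cdot\frac{\vartheta(\vartheta+\mu n)^{n-1}e^{-\vartheta-\mu n}}{n!}.$$

The last factor is the generalized Poisson distribution (Consul & Jain 1973), with mean $\vartheta/(1-\mu)=\kappa h$. Summing over $n$ and integrating over $h$ gives $q_\infty=2\gamma$ and Eq. 5.

This distribution is compound Poisson with rate $\vartheta$. Its jumps are total progenies of a subcritical Poisson branching process and have a finite exponential moment. Hence, for all sufficiently small $|t|$,

$$\ln E\,[e^{t(\hat m-1-\kappa H)}\mid H]\le CHt^2.$$

For $H\ge1$, regard $U=(H+(c-2)n-1)/\sqrt{H+cn}$ as a function of $n\ge0$. Its derivative is at most $c/\sqrt H$ in absolute value, and at $n=\kappa H$ it equals $\sqrt{\beta H}+O(H^{-1/2})$. Given $H>h$, the excess $H-h$ is exponential with rate $\gamma$. It follows that, conditionally on $H>h$ and as $h\to\infty$,

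$$\frac{\hat m-\kappa h}{\sqrt h}\ \text{ is tight},\qquad E\,\big[e^{2|U-\sqrt{\beta h}|}\,\big|\,H>h\big]=O(1). \tag{A1}$$

### B. Regularity of the Gaussian Trials Factor

**Lemma 4.** *For admissible $T$, the function $W\ge1$ is non-decreasing on $[0,\infty)$. As $u\to\infty$, we have $\ln W(u)=o(u)$, $W(u)\sim\tau(u)$, and $W(u+s)\sim W(u)$ uniformly for bounded $s$. For all large $u$ and all $s\ge-u$,*

$$W(u+s)\le2e^{|s|}W(u). \tag{B1}$$

*Proof.* For finite $T$, the density of $\max\xi$ is the standard normal density times $\sum_xP(x\text{ is the maximizer}\mid\xi(x)=r)$. Each term is non-decreasing in $r$, since the regression coefficients $\langle x,x'\rangle$ are at most 1. So $\tau$ is non-decreasing. This extends to admissible $T$ through finite subsets increasing to a dense set.

Write $P(\max\xi>r)=\bar\Phi(r-d(r))$. Then $d\ge0$, and $d$ is non-increasing by (G2). For any $\eta>0$, sample continuity and dominated convergence provide a finite cover of $T$ by sets on each of which $E\sup\xi\le\eta$. By (G1) and a union bound, $\limsup_{r\to\infty}d(r)\le\eta$. Thus $d(r)\to0$.

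Since $\ln\tau(r)=J(r)-J(r-d(r))$, the monotonicity of $d$ and (G4) give

$$1\le\tau(r+s)/\tau(r)\le e^{s\,d(r)}\qquad(s\ge0). \tag{B2}$$

Let $g$ be standard normal and $\mathcal X$ an independent unit exponential variable. Integration by parts gives, for $u>0$,

$$W(u)=\int ue^{ur-u^2/2}\,\bar\Phi(r)\,\tau(r)\,dr=E\,\tau(u+g-\mathcal X/u).$$

So $W$ is non-decreasing and at least 1. By Eq. B2 and dominated convergence, $W(u)\sim\tau(u)$. The remaining claims now follow from Eq. B2. ∎

### C. A Comparison with an Error Term

The following extension of Slepian's interpolation allows some pairs to violate the covariance ordering.

**Lemma 5.** *Let $X^0$ and $X^1$ be independent, centered, continuous Gaussian fields on a compact metric space, with a common constant variance at most 2. Put*

$$X^t=\sqrt{1-t}\,X^0+\sqrt t\,X^1,\qquad D_{ij}=EX_i^1X_j^1-EX_i^0X_j^0.$$

*Suppose that $D_{ij}\le0$ outside a set $\mathcal B$ of pairs, and that $D_{ij}\le E(X_i^t-X_j^t)^2$ on $\mathcal B$ for all $t\in[0,1]$. Let $Y_t=\sup_{\mathcal B}(X_i^t+X_j^t)/2$ and $N_t=\max|X^t|$. Then for $s>0$ and any continuous function $b$ with minimum $b_*$,*

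$$Ee^{s\max(X^0-b)}\le Ee^{s\max(X^1-b)}+3se^{-sb_*}\sup_tE\,[(N_t+2s)e^{sY_t}].$$

*The last term is zero if $\mathcal B$ is empty.*

*Proof.* By monotone approximation we may take the index set finite. For $\lambda>s$, put

$$f=\lambda^{-1}\ln\sum_ie^{\lambda(X_i^t-b_i)},\qquad p_i=e^{\lambda(X_i^t-b_i-f)}.$$

At fixed $t$, write $X_i^t=\langle a_i,g\rangle$ with $g$ a standard Gaussian vector. Since $D_{ii}=0$, Gaussian interpolation gives

$$-\frac d{dt}Ee^{sf}=\frac{s(\lambda-s)}2E\Big[e^{sf}\sum_{i,j}D_{ij}p_ip_j\Big]\le\frac{s\lambda}2E\Big[e^{sf}\sum_{\mathcal B}|a_i-a_j|^2p_ip_j\Big].$$

Where $f>Y_t-b_*+1/s$, every pair in $\mathcal B$ has $p_ip_j\le e^{-2\lambda/s}$. This part of the expectation tends to zero as $\lambda\to\infty$, uniformly in $t$.

Elsewhere $e^{sf}\le3e^{s(Y_t-b_*)}$. The Laplacian of $f$ in $g$ is $\Delta f=\frac\lambda2\sum_{i,j}|a_i-a_j|^2p_ip_j$, so this part is at most $3se^{-sb_*}E[e^{sY_t}\Delta f]$. Gaussian integration by parts gives

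$$E[e^{sY_t}\Delta f]=E\big[e^{sY_t}\big(\langle g,\nabla f\rangle-s\langle\nabla Y_t,\nabla f\rangle\big)\big]\le E[e^{sY_t}(N_t+2s)].$$

Here we used $\langle g,\nabla f\rangle=\sum p_iX_i^t$ and the fact that both gradients have norm at most $\sqrt2$. Integrate over $t$ and let $\lambda\to\infty$. ∎

We apply the lemma as follows. For a finite set $\mathcal M$ of harmonic numbers, define

$$R_T=\max_{m\in\mathcal M}\max_{x\in T}\,\big(Z_m(x)-\sqrt{z_m}\big),$$

and let $R$ be the same quantity for a single weighting. Put $p=2\max\mathcal M$ and $\vec\xi=(\xi_1,\ldots,\xi_p)$.

Use indices $(m,v,x)$, where $m\in\mathcal M$, $v$ is a unit vector in $\mathbb R^{2m}\subset\mathbb R^p$, and $x\in T$. Take $b=\sqrt{z_m}$ and, for $0<\theta\le1$,

$$X^0=\langle v,g\rangle+\sqrt\theta\,\xi(x),\qquad X^1=\langle v,\vec\xi(x)\rangle+\sqrt\theta\,g_0. \tag{C1}$$

Here $g\in\mathbb R^p$ and $g_0\in\mathbb R$ are standard Gaussian, and $g,g_0,\xi,\vec\xi$ are independent. Both fields have variance $1+\theta$, and

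$$Ee^{s\max(X^0-b)}=e^{\theta s^2/2}\,W(s\sqrt\theta)\,Ee^{sR},\qquad Ee^{s\max(X^1-b)}=e^{\theta s^2/2}Ee^{sR_T}. \tag{C2}$$

With $\rho=\langle x,x'\rangle$ and $\sigma=\langle v,v'\rangle$, the covariance difference is

$$D=(1-\rho)(\theta-\sigma). \tag{C3}$$

For $\theta=1$ this is non-negative. Interchanging the two fields in Lemma 5, with $\mathcal B$ empty, recovers the Chevet–Gordon inequality in the form

$$Ee^{sR_T}\le W(s)\,Ee^{sR}\qquad(s\ge0). \tag{C4}$$

### D. Proof of Theorem 1

First let $T$ be finite. Fix $m$, and condition on $(\xi_1(x),\ldots,\xi_{2m}(x))=yv$ with $|v|=1$. The corresponding vector at $x'$ is $\rho yv+\eta(x')$, where the residual field $\eta$ is rotation invariant and independent of all the $\xi_j(x)$.

The point $x$ maximizes $Z_m$ exactly when $|\rho yv+\eta(x')|\le y$ for every $x'$. The probability of this event does not depend on $v$, and by the triangle inequality it is non-decreasing in $y$. Let $t_m(y)$ be its sum over $x\in T$. Ties have probability zero, so $\max_TZ_m$ has density $t_m\varphi_m$, where $\varphi_m(y)\propto y^{2m-1}e^{-y^2/2}$ is the density of $Z_m$.

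If $(x,m)$ attains $H_T$, then $m=\hat m(x)$ and $x$ maximizes $Z_m$. Conditioning on all the $\xi_j(x)$ and summing over $x$ gives

$$P(H_T>h)\le E\,[t_{\hat m}(Z_{\hat m});\,H>h]. \tag{D1}$$

Eq. C4 with $\mathcal M=\{m\}$, together with the monotonicity of $t_m$, gives

$$t_m(y)\int_y^\infty e^{sr}\varphi_m(r)\,dr\le W(s)\int_0^\infty e^{sr}\varphi_m(r)\,dr. \tag{D2}$$

Suppose $y^2\ge2m-1$. Put $u_y=y-(2m-1)/y\ge0$ and $k=1+(2m-1)/y^2\le2$. At $y$, the first two derivatives of $\ln\varphi_m$ are $-u_y$ and $-k$, and the second derivative is an increasing function. Therefore $e^{u_yr}\varphi_m(y+r)/\varphi_m(y)$ is at least $e^{-kr^2/2}$ for $r\ge0$, and at most $e^{-kr^2/2}$ for $r\le0$.

For $s=u_y+a$ with $a\ge0$, the ratio of the left integral in Eq. D2 to the right one is thus at least $\Phi(a/\sqrt k)\ge\Phi(a/\sqrt2)$. Hence $t_m(y)\le W^*(u_y)$. The condition $Z_{\hat m}^2\ge2\hat m-1$ holds whenever $H\ge1$, so Eq. D1 yields Eq. 8.

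If $H_T>h$ but $R_T\le0$, the maximizing harmonic lies outside $\mathcal M$. The same argument therefore gives

$$P(H_T>h)\le P(R_T>0)+2E\,[W(U);\,H>h,\ \hat m\notin\mathcal M]. \tag{D3}$$

Both inequalities extend to admissible $T$ through finite subsets increasing to a dense set, since $W$ increases with the family. ∎

### E. Proof of Theorem 2

Let $M=\infty$, $u=\sqrt{\beta h}$, and $z_*=h/(1-\mu)$. Then

$$u=2\gamma\sqrt{z_*},\qquad z_*=h+c\kappa h,\qquad2\kappa h=(1-2\gamma)z_*.$$

Fix $\Lambda>0$ and take $\mathcal M=\{m:|m-\kappa h|\le\Lambda\sqrt h\}$. Fix a real $\delta$ and put $s=u+\delta$. Implied constants may depend on $c$, $T$, $\Lambda$, and $\delta$. Uniformly for $m\in\mathcal M$,

$$\frac p2=\kappa h+O(u),\qquad\sqrt{z_m}=\sqrt{z_*}+O(1),\qquad u_m\equiv\frac{z_m-2m+1}{\sqrt{z_m}}=u+O(1). \tag{E1}$$

We first reverse Eq. C4, then pass from exponential moments to probabilities, and finally remove the restriction to $\mathcal M$.

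#### E.1. The Reverse Comparison

We claim that for a sufficiently large constant $C$, with $\epsilon=C/u$,

$$Ee^{sR_T}\ge W\big(s\sqrt{1-\epsilon}\big)\,Ee^{sR}-o(e^{-\gamma h}). \tag{E2}$$

Use Eq. C1 with $\theta=1-\epsilon$, and let $\mathcal B$ consist of the pairs with $\sigma<\theta$. By Eq. C3, $D\le0$ outside $\mathcal B$. On $\mathcal B$, since $0\le\rho\le1$,

$$D\le(1-\rho)(1-\sigma)\le\min\{2(1-\sigma),\ 2(1-\rho\sigma)\}.$$

The two entries are lower bounds for the mean squared increments of $X^0$ and $X^1$. Lemma 5 therefore applies. By Eq. C2, it remains to show that

$$3s\,e^{-sb_*-\theta s^2/2}\,\sup_tE\,[(N_t+2s)e^{sY_t}]=o(e^{-\gamma h}). \tag{E3}$$

The estimates below are uniform in $t$, and their implied constants do not depend on $C$.

Write $X^t=\langle v,A(x)\rangle+\sqrt\theta\,B(x)$, where

$$A(x)=\sqrt{1-t}\,g+\sqrt t\,\vec\xi(x),\qquad B(x)=\sqrt{1-t}\,\xi(x)+\sqrt t\,g_0$$

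are independent fields. For a pair of indices, put $v_\pm=(v\pm v')/2$ and $A_\pm=(A(x)\pm A(x'))/2$. Then

$$\tfrac12\big(\langle v,A(x)\rangle+\langle v',A(x')\rangle\big)=\langle v_+,A_+\rangle+\langle v_-,A_-\rangle.$$

We have $|v_+|^2+|v_-|^2=1$, and $|v_-|^2>\epsilon/2$ on $\mathcal B$.

Let $\gamma_+=\gamma$ and $\gamma_-=\gamma/(1-\gamma)$, so that $1/\gamma_-=1/\gamma-1$. Adding the two inequalities $s\langle v_\pm,A_\pm\rangle\le\gamma_\pm|A_\pm|^2+s^2|v_\pm|^2/(4\gamma_\pm)$ gives

$$sY_t\le\frac{s^2}{4\gamma}-\frac{\epsilon s^2}8+\sup_{x,x'}Q+s\sqrt\theta\max_TB,\qquad Q=\gamma_+|A_+|^2+\gamma_-|A_-|^2. \tag{E4}$$

For fixed $x,x'$, the vectors $A_+$ and $A_-$ are independent. Their coordinates have variances $1-\omega$ and $\omega$, where $\omega=t(1-\rho)/2\in[0,1/2]$. Put

$$d_+=1-2\gamma_+(1-\omega)>0,\qquad d_-=1-2\gamma_-\omega>0,\qquad k_\pm=\sqrt{2\gamma_\pm/d_\pm}.$$

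The product $d_+d_-$ is concave in $\omega$ and equals $1-2\gamma$ at both endpoints, so $d_+d_-\ge e^{-c\gamma}$. Also $k_\pm^2\le2\gamma/(1-2\gamma)$.

Take new independent standard Gaussian vectors $\zeta_\pm\in\mathbb R^p$, and set $V=k_+\langle\zeta_+,A_+\rangle+k_-\langle\zeta_-,A_-\rangle$. Completing the square gives

$$e^Q=(d_+d_-)^{-p/2}\,E_\zeta\exp\big(V-\tfrac12\operatorname{Var}(V\mid\zeta)\big).$$

Given $\zeta$, $V$ is a centered Gaussian field indexed by $(x,x')$. It is bounded in absolute value by a constant times $\sum_\pm\max_x|\langle\zeta_\pm,A(x)\rangle|$. Its expected supremum is therefore at most $C_1(|\zeta_+|+|\zeta_-|)$, where $C_1$ depends only on $c$ and $E\max_T|\xi|$.

Move the supremum inside $E_\zeta$, and apply (G3) and then (G1):

$$E\sup_{x,x'}e^Q\le e^{c\gamma p/2}\,E_\zeta e^{C_1(|\zeta_+|+|\zeta_-|)}\le e^{c\gamma p/2+O(u)}.$$

By (G1), we also have $Ee^{s\sqrt\theta\max B}\le e^{\theta s^2/2+O(u)}$. By Eq. E1,

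$$-sb_*+\frac{s^2}{4\gamma}+\frac{c\gamma p}2=-2\gamma z_*+\gamma z_*+\gamma c\kappa h+O(u)=-\gamma h+O(u).$$

Substituting these estimates into Eq. E4 gives

$$e^{-sb_*-\theta s^2/2}\,Ee^{sY_t}\le\exp\big(-\gamma h+O(u)-\epsilon s^2/8\big).$$

For large enough $C$, the right side is eventually below $e^{-\gamma h-u}$.

On $\{N_t\le u^2\}$, the remaining factors in Eq. E3 are polynomial in $u$. For the complementary event, note that $Y_t\le N_t$ and $EN_t=O(\sqrt p)=O(u)$. By (G1) and the Cauchy–Schwarz inequality, that event contributes $O(e^{-u^3})$. This proves Eq. E3, and hence Eq. E2.

#### E.2. From Moments to Probabilities

Since $(\ln\varphi_m)''\le-1$, we have $\varphi_m(\sqrt{z_m}+r)\le\varphi_m(\sqrt{z_m})\,e^{-u_mr-r^2/2}$. By Eq. 4, $\varphi_m(\sqrt{z_m})=O(u)\,\pi_m(h)$ on $\mathcal M$. Therefore

$$Ee^{sR}\le\sqrt{2\pi}\sum_{m\in\mathcal M}\varphi_m(\sqrt{z_m})\,e^{(s-u_m)^2/2}=O(ue^{-\gamma h}). \tag{E5}$$

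Define

$$\psi_h(r)=e^{\gamma h+ur}P(R>r),\qquad\psi_h^T(r)=\frac{e^{\gamma h+ur}P(R_T>r)}{W(u)}.$$

Then $\int e^{\delta r}\psi_h(r)\,dr=e^{\gamma h}Ee^{sR}/s$, and likewise for $\psi_h^T$ with $R_T$ and the factor $1/W(u)$. Both $s$ and $s\sqrt{1-\epsilon}$ equal $u+O(1)$. By Eqs. C4, E2, and E5 and Lemma 4, for every fixed $\delta$ the two Laplace transforms are bounded and their difference tends to zero.

The measures $\psi_h\,dr$ and $\psi_h^T\,dr$ are therefore tight, and every exponential is uniformly integrable against them. Along any subsequence on which both converge, the limits have the same Laplace transform and so coincide. Hence

$$(\psi_h^T-\psi_h)\,dr\to0\quad\text{weakly}. \tag{E6}$$

To evaluate at $r=0$ we need equicontinuity. Put $y(r)=\Phi^{-1}(P(R_T\le r))$, which is non-decreasing and, by (G2), concave. Eq. C4 at $s=1$ and (G1) give $Ee^{R_T}=O(e^{\sqrt p-b_*})$, where

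$$b_*-\sqrt p=\frac{u}{1+\sqrt{1-2\gamma}}+O(1).$$

The coefficient of $u$ exceeds $1/2$, so Markov's inequality gives $y(-u/2)\ge0$ for large $h$. Also $R_T\ge\xi_1(x)-b_*$ for any $x\in T$, so $y(0)\le b_*=O(u)$. By concavity, the slope of $y$ on $[-1,1]$ is at most a constant $K$.

By (G4), $J(y(r))-K^2r^2/2$ is then concave on $[-1,1]$. Thus $e^{K^2r^2/2}\psi_h^T(r)$ is log-convex, and hence convex, there. The same argument applies to $\psi_h$.

Non-negative convex functions with bounded integrals on $[-1,1]$ are uniformly bounded and equicontinuous on $[-1/2,1/2]$. So Eq. E6 implies $\psi_h^T(0)-\psi_h(0)\to0$, that is,

$$P(R_T>0)=W(u)\,\big[P(R>0)+o(e^{-\gamma h})\big]. \tag{E7}$$

#### E.3. The Remaining Harmonics

By Eqs. D3, B1, and A1 and the Cauchy–Schwarz inequality,

$$0\le\frac{P(H_T>h)-P(R_T>0)}{e^{-\gamma h}W(u)}\le C_2\,P(\hat m\notin\mathcal M\mid H>h)^{1/2}$$

for large $h$, with $C_2$ independent of $\Lambda$. Similarly,

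$$0\le1-e^{\gamma h}P(R>0)\le P(\hat m\notin\mathcal M\mid H>h).$$

By the tightness in Eq. A1, both right sides vanish on letting $h\to\infty$ and then $\Lambda\to\infty$. Together with Eq. E7 and Lemma 4, this proves Eq. 9.

If $\liminf M/h>\kappa$, then $\mathcal M\subset\{1,\ldots,M\}$ for large $h$. The capped tail probability lies between $P(R_T>0)$ and the uncapped one, so Eq. 9 holds for it too.

Finally, for fixed $a\ge0$, Lemma 4 and Eq. A1 give $E[W(U+a)\mid H>h]\sim W(u)$. The ratio of the right side of Eq. 8 to the left side therefore has upper limit at most $1/\Phi(a/\sqrt2)$. Letting $a\to\infty$ completes the proof. ∎

### F. Proof of Proposition 3

We use an inequality of Ledoux (1994). If standard Gaussian vectors $G$ and $G'$ have cross-covariance $\cos\alpha$ times the identity, with $0\le\alpha\le\pi/2$, then

$$P(G\in S,\ G'\notin S)\le\frac{\alpha}{\sqrt{2\pi}}\operatorname{Per}(S),$$

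where $\operatorname{Per}$ is the Gaussian perimeter.

For finite $M$, take $S=\{H\le h\}\subset\mathbb R^{2M}$. On the part of its boundary where $\hat m=m$, we have $|\nabla H|=2\sqrt{z_m}$. Hence $\operatorname{Per}(S)=\sum_m2\sqrt{z_m}\,\pi_m(h)$.

Choose finitely many points in order along the curve. The angles between neighbors sum to at most $L$. If $H$ exceeds $h$ at one of the points, then either it does so at the first point or it crosses $h$ upward between two neighbors. Applying the inequality to each neighboring pair and refining the points gives

$$P(H_T>h)\le P(H>h)+L\operatorname{Per}(S)/\sqrt{2\pi}.$$

As $M\to\infty$, dominated convergence, Jensen's inequality, and Eq. 5 give

$$\operatorname{Per}(S)\to2\gamma e^{-\gamma h}\,E(Z_{\hat m}\mid H=h)\le2\gamma e^{-\gamma h}\sqrt{h+c\kappa h}=\sqrt{\beta h}\,e^{-\gamma h}.$$

Since $H_T$ increases with $M$, Eq. 11 follows for every $M\le\infty$. ∎
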